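# A Variational Proof of the Optimal Feature Theorem for Distributed Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu and Huang characterized the optimal error exponent of binary hypothesis testing when each of K nodes reports the empirical mean of a feature of its own samples. They showed that one-dimensional features suffice and can be found from a system of equations. This paper gives a short, elementary proof of their theorem. The equations follow from the first-order conditions for minimizing one explicit smooth function, and any solution certifies its own optimality. The proof covers any number of nodes and does not assume full support. It also yields a Chernoff-type formula for the exponent.**

## I. Introduction

In distributed inference, each node sees one component of the data and passes a summary to a central machine. Xu and Huang [1] determined the best summaries of the following kind, and used the answer to relate hypothesis testing to classification algorithms.

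*Hypothesis testing setup:* Under hypothesis $\mathsf H=i\in\{0,1\}$, $n$ independent samples of $(X_1,\dots,X_K)$ are drawn from $P_i$. Node $k$ sees the samples of $X_k$ and reports the average of a feature $f_k$ over them. The features are to be chosen so that the error probability of the maximum a posteriori (MAP) decision decays as fast as possible.

Their main result [1, Theorem 1] describes optimal scalar features through their sum $h^*=\sum_k f_k^*$. We reprove it by minimizing
$$
Z(s,h)\triangleq(1-s)\,\mathbb E_{P_0}\big[e^{sh}\big]+s\,\mathbb E_{P_1}\big[e^{(s-1)h}\big] \tag{1}
$$
over $0<s<1$ and all sums $h$ of local functions. The derivative in $h$ says that two exponentially tilted distributions have the same marginals. The derivative in $s$ says that $h$ has mean zero under both. These two facts give the equations of the theorem. Markov's inequality then gives achievability, and one pair of indistinguishable types gives the converse. Beyond calculus, linear algebra and standard inequalities, the only result used is the textbook lower bound on the probability of a type.

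*Related Works:* Error exponents for tests based on marginal types go back to Han and Kobayashi [2], and their geometry to Amari and Han [3]. For two nodes and full support, Watanabe [4, Theorem 4] derived a system of this kind along the whole error trade-off curve, using I-projections and their Pythagorean identity. The $K$-node theorem considered here is from [1], whose journal version [5] also treats Gaussian channels.

The proof in [1] first minimizes divergences under marginal constraints and locates the unique point where two families of convex sublevel sets touch. It then uses Sanov's theorem to identify the exponent, a separating hyperplane to produce $h^*$, the I-projection theorem to obtain the exponential form, and strict convexity to match the marginals. None of these steps is needed below. The feature is itself a variable of the unconstrained problem (1), and the exponential form is present from the start.

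Several ingredients are borrowed. For fixed $s$ and unrestricted $h$, (1) is a known variational expression for $\sum_x P_0(x)^{1-s}P_1(x)^s$; see Berta, Fawzi and Tomamichel [6, Lemma 3]. Goldenshluger, Juditsky and Nemirovski [7] construct tests by minimizing two equally weighted exponential moments over a linear space that contains the log-likelihood ratios. The achievability bound is Chernoff's [8], and comparing joint types with equal marginals is the usual converse idea in this area [1]–[4]. The contribution here is to restrict $h$ to sums of local functions and optimize jointly over $(s,h)$, which produces the whole system of [1] at once.

## II. Problem Formulation and Preliminaries

### A. Distributed Hypothesis Testing

Let $P_0,P_1$ be distributions on a product $\mathcal X_1\times\dots\times\mathcal X_K$ of finite sets, with priors $\pi_0,\pi_1>0$. As in [1], both $D(P_0\|P_1)$ and $D(P_1\|P_0)$ are assumed finite. Equivalently, $P_0$ and $P_1$ have a common support $\Omega$.

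Given features $f=(f_1,\dots,f_K)$, with $f_k\colon\mathcal X_k\to\mathbb R^{d_k}$, and samples $x^{(1)},\dots,x^{(n)}\in\Omega$, node $k$ sends
$$
u_k=\frac1n\sum_{\ell=1}^n f_k\big(x_k^{(\ell)}\big).
$$
Among all decisions based on $u=(u_1,\dots,u_K)$, the MAP rule has the least error probability, namely
$$
p_n(f)=\sum_u\min_{i\in\{0,1\}}\pi_i\,\mathbb P\{u\mid \mathsf H=i\}. \tag{2}
$$
The optimal exponent is
$$
E^*\triangleq\sup_f\ \limsup_{n\to\infty}\,-\frac1n\log p_n(f),
$$
where the dimensions $d_k$ are arbitrary. We say that $f$ *achieves* $E^*$ if $-\frac1n\log p_n(f)\to E^*$. We will exhibit such an $f$, so using the lower limit in the definition gives the same value.

### B. Additive Functions and Types

Let $\mathcal F\subseteq\mathbb R^\Omega$ be the linear space of functions $h(x)=\sum_k f_k(x_k)$ with scalar $f_k$. It contains the constants and is spanned by the indicators $\mathbb 1\{x_k=a\}$. Hence two distributions $Q,Q'$ on $\Omega$ have the same $K$ marginals if and only if
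$$
\mathbb E_Q[g]=\mathbb E_{Q'}[g]\quad\text{for all } g\in\mathcal F. \tag{3}
$$

An *$n$-type* is a distribution on $\Omega$ whose entries are multiples of $1/n$. For every $n$-type $T$, we have [9, Theorem 11.1.4]
$$
\mathbb P\{\text{the empirical distribution is }T\mid\mathsf H=i\}\ \ge\ (n+1)^{-|\Omega|}\,e^{-nD(T\|P_i)}. \tag{4}
$$

*Notations:* Logarithms are natural, and $D(\mathcal S\|P)\triangleq\inf_{R\in\mathcal S}D(R\|P)$. All joint distributions and sums over $x$ are taken on $\Omega$. This changes none of the infima below, since a distribution with mass outside $\Omega$ has infinite divergence from each $P_i$.

## III. Distributed Hypothesis Testing

### A. Optimal Features and Error Exponent

*Definition 1 (Tilted distributions and half-spaces):* Given $h^*\in\mathcal F$ and $\lambda\in\mathbb R$, put $\lambda_0\triangleq\frac12$, $\lambda_1\triangleq\lambda$, and
$$
Q_i(x)\triangleq\frac{P_i(x)\,e^{\lambda_ih^*(x)}}{\mathbb E_{P_i}[e^{\lambda_ih^*}]},\qquad i=0,1. \tag{5}
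$$
Define also the sets of distributions
$$
\mathcal S^{(0)}(h^*)\triangleq\{R:\mathbb E_R[h^*]\le0\},\qquad
\mathcal S^{(1)}(h^*)\triangleq\{R:\mathbb E_R[h^*]\ge0\}.
$$

**Theorem 1** (Xu and Huang [1, Theorem 1]): *Suppose that $P_0$ and $P_1$ differ in at least one marginal. Then the system*
$$
D(Q_0\|P_0)=D(Q_1\|P_1), \tag{6a}
$$
$$
Q_0\text{ and }Q_1\text{ have the same }K\text{ marginals}, \tag{6b}
$$
$$
\mathbb E_{Q_0}[h^*]=0, \tag{6c}
$$
$$
\mathbb E_{P_0}[h^*]<0<\mathbb E_{P_1}[h^*] \tag{6d}
$$
*has a solution $(h^*,\lambda)\in\mathcal F\times\mathbb R$. For every solution,*
$$
E^*=D\big(\mathcal S^{(0)}(h^*)\,\big\|\,P_1\big)=D\big(\mathcal S^{(1)}(h^*)\,\big\|\,P_0\big), \tag{7}
$$
*and any one-dimensional features with $\sum_kf_k^*(x_k)=h^*(x)$ achieve $E^*$.*

The assumption on the marginals is implicit in [1], since (3) shows that (6d) is impossible without it. Remark 1 covers the remaining case.

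*Proof:* We first construct a solution, and then show that every solution is optimal.

**Part 1: Existence.** We begin by checking that $Z$ attains its minimum on $(0,1)\times\mathcal F$. By (3), some $g\in\mathcal F$ has $\mathbb E_{P_0}[g]<\mathbb E_{P_1}[g]$. Since
$$
Z(\tfrac12,tg)=1+\tfrac t4\big(\mathbb E_{P_0}[g]-\mathbb E_{P_1}[g]\big)+O(t^2)\qquad(t\to0),
$$
$Z$ takes some value $c<1$. The weighted arithmetic–geometric mean inequality, applied at each $x$, gives
$$
Z(s,h)\ge\sum_xP_0(x)^{1-s}P_1(x)^s. \tag{8}
$$
The right side tends to $1$ as $s\to0$ or $s\to1$. So there is a $\delta>0$ such that $Z(s,h)\le c$ forces $s\in[\delta,1-\delta]$. Keeping a single term of (1) then gives
$$
\delta\,\min\{P_0(x),P_1(x)\}\,e^{\delta|h(x)|}\le c\qquad\text{for all }x\in\Omega.
$$
Thus $\{Z\le c\}$ lies in a compact subset of $(0,1)\times\mathcal F$, and $Z$ attains its minimum $z\in(0,1)$ at some point $(s,h)$.

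Write $W_0\triangleq P_0e^{sh}$ and $W_1\triangleq P_1e^{(s-1)h}$. At the minimum, the derivative of $Z$ in each direction $g\in\mathcal F$ vanishes, as does its derivative in $s$:
$$
s(1-s)\sum_x g(x)\big[W_0(x)-W_1(x)\big]=0, \tag{9}
$$
$$
\sum_x\big[W_1(x)-W_0(x)\big]+\sum_xh(x)\big[(1-s)W_0(x)+sW_1(x)\big]=0. \tag{10}
$$
By (9) with $g=1$, the measures $W_0$ and $W_1$ have equal mass. That mass is $z$, because $z$ is a weighted average of the two masses. Set
$$
h^*\triangleq2sh,\qquad\lambda\triangleq\frac{s-1}{2s}<0,
$$
so that (5) reads $Q_i=W_i/z$. The four conditions now follow.

- By (3), equation (9) is (6b).
- In particular, $\mathbb E_{Q_0}[h]=\mathbb E_{Q_1}[h]$. By (10) this common mean is zero, which gives (6c).
- Therefore $D(Q_i\|P_i)=\lambda_i\mathbb E_{Q_i}[h^*]-\log z=-\log z$ for both $i$, which gives (6a).
- By Jensen's inequality, $\lambda_i\mathbb E_{P_i}[h^*]\le\log\mathbb E_{P_i}[e^{\lambda_ih^*}]=\log z<0$, which gives (6d).

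**Part 2: Optimality.** Let $(h^*,\lambda)$ be any solution of (6), and let $E$ be the common value in (6a). By (6b) and (6c), $h^*$ has mean zero under both $Q_0$ and $Q_1$. Computing $D(Q_i\|P_i)$ from (5) therefore gives
$$
\mathbb E_{P_i}\big[e^{\lambda_ih^*}\big]=e^{-E},\qquad Q_i=P_i\,e^{\lambda_ih^*+E},\qquad i=0,1. \tag{11}
$$
By (6c) and (6d), $Q_0\ne P_0$, so $E>0$. Jensen's inequality gives $\lambda_1\mathbb E_{P_1}[h^*]\le-E<0$, and hence $\lambda_1<0<\lambda_0$ by (6d).

By (11), every distribution $R$ satisfies
$$
D(R\|P_i)=D(R\|Q_i)+\lambda_i\mathbb E_R[h^*]+E. \tag{12}
$$
On $\mathcal S^{(1-i)}(h^*)$, the first two terms on the right are nonnegative. Both vanish at $R=Q_i$, which lies in that set. So both divergences in (7) equal $E$, and it remains to show that $E=E^*$ and that $f^*$ achieves it.

For achievability, use the features $f_k^*$ and the rule
$$
\hat{\mathsf H}=1\iff\sum_{k=1}^K u_k>0. \tag{13}
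$$
Under $\mathsf H=i$, an error implies $\lambda_i\sum_\ell h^*(x^{(\ell)})\ge0$. By Markov's inequality and (11), this event has probability at most $(\mathbb E_{P_i}[e^{\lambda_ih^*}])^n=e^{-nE}$. The MAP rule does at least as well, so
$$
p_n(f^*)\le e^{-nE}\qquad\text{for all }n. \tag{14}
$$

The converse rests on the following lemma.

**Lemma 1:** *Let $Q_0,Q_1$ be any distributions that are positive on $\Omega$ and have the same marginals. Then $E^*\le\max_iD(Q_i\|P_i)$.*

*Proof:* The vectors $v\in\mathbb R^\Omega$ whose marginals all vanish are the solutions of a homogeneous linear system with integer coefficients. They therefore have a basis of integer vectors $v_j$ (possibly empty), and we can write $Q_1-Q_0=\sum_jc_jv_j$. Choose $n$-types $T_{0,n}\to Q_0$ and put
$$
T_{1,n}\triangleq T_{0,n}+\frac1n\sum_j\lfloor nc_j\rfloor v_j.
$$
This vector has entries in $\frac1n\mathbb Z$ and the same marginals as $T_{0,n}$, hence total mass one. It converges to $Q_1>0$, so it is an $n$-type for all large $n$.

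For any features $f$, the message $u$ depends only on the marginals of the empirical distribution. Samples of type $T_{0,n}$ and of type $T_{1,n}$ thus produce the same $u$. Keeping only this term in (2) and applying (4), we get
$$
p_n(f)\ge(n+1)^{-|\Omega|}\min_i\pi_i\,e^{-nD(T_{i,n}\|P_i)}.
$$
Since $D(T_{i,n}\|P_i)\to D(Q_i\|P_i)$, the lemma follows. ∎

The distributions (5) are positive on $\Omega$ and satisfy (6b), so Lemma 1 gives $E^*\le E$. Together with (14), this shows that $E^*=E$ and that $-\frac1n\log p_n(f^*)\to E^*$. Theorem 1 is proved. ∎

*Remark 1:* If $P_0$ and $P_1$ have the same marginals, Lemma 1 with $Q_i=P_i$ gives $E^*=0$. Every choice of features is then optimal, and $h^*=0$ satisfies (6a)–(6c) and (7).

### B. Variational Characterization

The argument has three further consequences. The second is a finite-sample form of [1, Proposition 1].

**Proposition 1:** *Under the assumptions of Theorem 1:*

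1. *The optimal exponent is*
$$
E^*=-\log\min_{0<s<1,\ h\in\mathcal F}\Big\{(1-s)\,\mathbb E_{P_0}\big[e^{sh}\big]+s\,\mathbb E_{P_1}\big[e^{(s-1)h}\big]\Big\}. \tag{15}
$$
2. *For every $n$, both conditional error probabilities of the rule (13) are at most $e^{-nE^*}$.*
3. *The solution of (6) is unique, with $h^*$ regarded as a function on $\Omega$.*

*Proof:* The solution constructed in Part 1 has $E=-\log z$, and Part 2 shows that $E=E^*$. This proves the first claim. The second was shown in deriving (14).

For the third, let $Q_0',Q_1'$ come from another solution. Then $D(Q_i'\|P_i)=E^*$, and by (6b) the function $h^*$ has the same mean $m$ under $Q_0'$ and $Q_1'$. Taking $R=Q_i'$ in (12) gives $D(Q_i'\|Q_i)=-\lambda_im$ for both $i$. Since $\lambda_0$ and $\lambda_1$ have opposite signs, $m=0$ and $Q_i'=Q_i$. Now (11) determines $h^*$ from $Q_0$, and then $\lambda$ from $Q_1$, because $h^*\neq0$. ∎

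*Remark 2:* Equality holds in (8) exactly when $h=\log(P_1/P_0)$. If this function lies in $\mathcal F$, as it does for a single node or for conditionally independent nodes, (15) reduces to the Chernoff information $-\log\min_s\sum_xP_0(x)^{1-s}P_1(x)^s$. In general, the loss from distributing the observations is exactly the loss from restricting $h$ to $\mathcal F$.
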